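\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{Keeping a Growing Multicommodity Flow Game\\ Approximately Stable Without Rerouting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multicommodity flow game without side payments, the players are the nodes of a capacitated network and each earns the flow that ends at it. Beeson and Shepherd construct core vectors on a path by adding one player at a time. Their algorithm never withdraws flow, and every intermediate flow is in the core for the players then present. We ask which networks can grow in this way, and how much stability the others must give up.

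The worst-case loss for $n$ players is a factor $\Theta(\log n)$. For every graph and every arrival order, an online algorithm that never withdraws flow keeps the first $t\ge3$ players in the $(1+e\ln t)$-approximate core. It uses one local rule: a player carries at most a certain concave function of what it earns. A variant with factor $O(\log t)$ runs in polynomial time. A factor $\Omega(\log n)$ is necessary on some trees with unit capacities and unit demands, even if the arrival order is known in advance.

We also determine the loss for each individual tree, up to a constant factor, when the arrivals keep the network connected. Over the worst capacities, demands and orders it is $\Theta(\log(b+2))$, where $b$ is the largest number of nodes of degree at least three on a path. Finally, a tree has a starting node from which exact stability can always be maintained if and only if it is a spider. Every other tree forces a factor of at least $3/2$.
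\end{abstract}

\section{Introduction}

\subsection{The Multiflow Coalition Game}

An instance consists of a connected \emph{supply graph} $G=(V,E)$ whose $n$ nodes are the players, a capacity $c_v>0$ for each node, and a set of \emph{commodities}. A commodity is a pair $uw$ of distinct nodes with a demand $d_{uw}>0$. A \emph{flow} $f$ gives a value $f_P\ge0$ to each simple path $P$ that joins the ends of a commodity. The \emph{load} and the \emph{payoff} of a player $v$ are
\[
\lambda_v(f)=\sum_{P\ni v}f_P,\qquad\qquad \pi_v(f)=\sum_{P\text{ ends at }v}f_P .
\]
A flow \emph{respects demands} if it sends at most $d_{uw}$ between the ends of each commodity $uw$. It is \emph{feasible} if, in addition, $\lambda_v(f)\le c_v$ for all $v$. We write $\cF^S$ for the feasible flows in the induced subgraph $G[S]$.

Let $\alpha\ge1$ and $U\subseteq V$. A flow $f\in\cF^U$ is \emph{$\alpha$-stable for $U$} if there is no nonempty $S\subseteq U$ and $g\in\cF^S$ such that
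\[
\pi_v(g)>\alpha\,\pi_v(f)\qquad\text{for all }v\in S .
\]
Such an $S$ is a \emph{breakaway set}, and $g$ is its \emph{deviation}. The payoffs of the $\alpha$-stable flows form the \emph{$\alpha$-approximate core} of the game on $U$. For $\alpha=1$ this is the \emph{core}, which is never empty \cite{MS}.

\subsection{Growing Networks}

The game was proposed as a model of the autonomous systems in the Internet \cite{Pap}. Such a network is built over time. It has to be stable at each stage, and its members will not want to lose traffic because somebody new has joined.

Suppose that the players arrive in an order $v_1,\dots,v_n$, and put $V_t=\{v_1,\dots,v_t\}$. The order is \emph{connected} if every $G[V_t]$ is connected. A \emph{schedule} is a sequence of flows
\[
f^1\le f^2\le\dots\le f^n,\qquad f^t\in\cF^{V_t},
\]
where the inequalities hold path by path. It is \emph{$\alpha$-stable} if each $f^t$ is $\alpha$-stable for $V_t$.

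Beeson and Shepherd \cite{BS} designed an algorithm, \textsc{incorporate}, in order to sample core vectors when $G$ is a path. They remark that its intermediate flows are in the cores of the corresponding subgames. In our terms, a path has a $1$-stable schedule for every connected order. Non-emptiness of the core does not explain this, since the core flows of successive games may be incompatible. We therefore ask:

\medskip
\noindent\textbf{Q.} \emph{Which networks can stay stable as they grow, without ever withdrawing flow? How close to stable can the others stay?}
\medskip

To measure this, let $\alpha(G,r)$ be the infimum of all $\alpha\ge1$ such that an $\alpha$-stable schedule exists for all capacities, all commodities and demands, and all connected orders with $v_1=r$.

\subsection{A Local Rule for General Graphs}

The difficulty is that a player may have to carry other players' traffic today, and then need that capacity for itself tomorrow. A natural defence is to impose a traffic ratio $\lambda_v\le\beta\pi_v$, but this works badly. If all commodity paths have more than $2\beta$ nodes, then summing over $v$ shows that only the zero flow is allowed. If $\beta$ is large, then a player can be filled while earning only $c_v/\beta$.

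We use a concave ratio instead. For a parameter $L\ge3$, the rule is
\begin{equation}\label{eq:rule}
\lambda_v(f)\ \le\ c_v\,\psi\!\left(\frac{\beta\,\pi_v(f)}{c_v}\right),
\qquad \psi(p)=\min\{1,p^{\epsilon}\},\quad \epsilon=\frac1{\ln L},\quad \beta=e\ln L .
\end{equation}
A player thus accepts a lot of transit per unit of payoff at first, and less as its payoff grows. The algorithm routes as much as the rule permits.

\begin{quote}
\textsc{reciprocate}\\
\textbf{Input.} Players $v_1,v_2,\dots$ and integers $3\le L_1\le L_2\le\cdots$, one of each per step.\\
\textbf{Output.} A schedule $f^1,f^2,\dots$\\[2pt]
Set $f^0=0$. When $v_t$ arrives, consider the flows $f\ge f^{t-1}$ in $G[V_t]$ that respect demands and satisfy \eqref{eq:rule} at every node, with $L=L_t$. Let $f^t$ be one that maximizes $\sum_Pf_P$.
\end{quote}

\noindent The algorithm is online: it uses no information about future players, not even their number.

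\begin{theorem}\label{thm:main}
Let $G$ be any supply graph and let the players arrive in any order, connected or not. Suppose that no induced path of $G[V_t]$ has more than $L_t$ nodes; for example, $L_t=\max\{3,t\}$. Then the flow $f^t$ of \textsc{reciprocate} is $(1+e\ln L_t)$-stable for $V_t$, for every $t$. For rational data, a variant runs in polynomial time and achieves the factor $1+3\lceil\log_2L_t\rceil$.
\end{theorem}

We prove this in Section~\ref{sec:general}. The main step shows that the paths of any deviation can be reweighted into a flow that every player accepts under \eqref{eq:rule}. The factor does not depend on the magnitudes of the capacities or demands.

\subsection{The Price of Branching}

The logarithm cannot be removed, even with full knowledge of the future. Since paths have $1$-stable schedules, long routes alone are not the cause. On trees the cause is branching. A \emph{branch node} is a node of degree at least three, and $b(G)$ is the largest number of branch nodes on an induced path of $G$.

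\begin{theorem}\label{thm:branch}
For every connected graph $G$ and every node $r$,
\[
\alpha(G,r)\ \le\ 9+8e\ln\big(4b(G)+7\big),
\]
and this factor is achieved by an online algorithm that knows only $G$ in advance. For every tree $T$ and every node $r$,
\[
\alpha(T,r)\ \ge\ \tfrac14\big(\lfloor\log_2(b(T)+4)\rfloor-2\big).
\]
Hence $\alpha(T,r)=\Theta(\log(b(T)+2))$ for all trees, with absolute constants.
\end{theorem}

For example, the factor is $O(1)$ on cycles and $\Theta(\log\log n)$ on complete binary trees. On a comb, that is, a path with a leaf attached to each internal node, it is at least $\frac14\log_2n-O(1)$. So Theorem~\ref{thm:main} is optimal up to a constant factor, both in the number of players and in the length of induced paths. The lower bound uses only unit capacities and unit demands. It remains valid if flow may be rerouted freely, as long as no player's payoff ever falls.

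A \emph{spider} is a tree with at most one branch node. The greedy algorithms of \cite{YK,BS} cover spiders and no other trees. Our last result shows that, for exactly stable schedules, this boundary is forced.

\begin{theorem}\label{thm:spider}
If a tree $T$ is a spider, then $\alpha(T,r)=1$ for some node $r$. If it is not, then $\alpha(T,r)\ge3/2$ for every node $r$.
\end{theorem}

The first statement is essentially due to \cite{YK,BS}; the converse is new. We prove Theorem~\ref{thm:spider} in Section~\ref{sec:spider} and Theorem~\ref{thm:branch} in Section~\ref{sec:branch}.

\subsection{Related Work}

Papadimitriou \cite{Pap} introduced the game. Markakis and Saberi \cite{MS} proved that its core is nonempty, using Scarf's theorem \cite{Sca} when side payments are not allowed. Yamada and Karasawa \cite{YK} gave a greedy algorithm for paths and reported an extension to spiders. Beeson and Shepherd \cite{BS} allowed any connected order on a path, proved the extension to spiders, and developed Farkas certificates for stability. All of these papers study a fixed set of players. We know of no earlier bounds for stable schedules beyond paths and spiders.

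The requirement that nobody lose when a player joins goes back, in cooperative games, to the population monotonic allocation schemes of Sprumont \cite{Spr} and Moulin \cite{Mou}. These impose it for all orders at once. The closest notion to ours is the \emph{monotonic core allocation path} of Abe and Liu \cite{AL}, a sequence of core allocations with nondecreasing payoffs along a single order. They show that every assignment game has one for some order. We work without side payments, the order is prescribed, and the flows themselves must be nondecreasing. Games with arriving players have also been studied with transfers, for participation incentives \cite{AGS} and for subsidized cost sharing \cite{KC}. Onyeze, Lin, Banerjee and Tardos \cite{OLBT} obtain an $O(\log n)$-approximate core in a different dynamic setting, the allocation of public goods over time.

Two of our arguments have classical relatives. Lemma~\ref{lem:reweight} was suggested by Kingman's theorem on the log-convexity of the spectral radius \cite{Kin}. Nested intervals of geometrically shrinking length, used in Section~\ref{sec:lower}, are familiar from lower bounds for online routing \cite{AAP}. There the obstacle is ignorance of the future. Here the future is known, and it is the threat of a breakaway that forces the wasteful long routes.

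\subsection{Notation and Basics}

A node is \emph{tight} if its load equals its capacity. A commodity is \emph{fully routed} if its flow equals its demand. A path \emph{transits} its internal nodes. We put $d_{uw}=0$ if $uw$ is not a commodity.

If $S$ is a breakaway set, then so is each component of $G[S]$. Also, every path can be shortened to an induced path that has the same ends and uses a subset of its nodes. We may therefore assume that \emph{breakaway sets are connected and deviations use only induced paths}.

We allow $S=U$ as a breakaway set, as is customary, whereas \cite{BS} considers proper subsets only. This strengthens our upper bounds and changes the lower bound of Theorem~\ref{thm:branch} by at most $1/4$. It is also used for the bound $3/2$ in Theorem~\ref{thm:spider}.

\section{Maximal Flows are Approximately Stable in General Graphs}\label{sec:general}

For later use we work in slightly greater generality. Suppose that each path $P$ under consideration has a set $C(P)\subseteq V(P)$ of nodes to which it is \emph{charged}. The \emph{charge} of $v$ is
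\[
\chi_v(f)=\sum_{P:\,v\in C(P)}f_P\ \le\ \lambda_v(f).
\]
For Theorem~\ref{thm:main} we take $C(P)=V(P)$, so that charge and load coincide.

\subsection{Reweighting a Deviation}

In a deviation, a player's ratio of charge to payoff can be arbitrarily large. The next lemma compresses all of these ratios at once.

\begin{lemma}[Reweighting Lemma]\label{lem:reweight}
Let $0<\epsilon<1$, and let $g\neq0$ be a flow each of whose positive paths is charged to at most $L$ nodes. Suppose that numbers $s_v\ge0$ satisfy $\chi_v(g)\le s_v\pi_v(g)$ for all $v$. Then there is a flow $h\ne0$, supported on the positive paths of $g$, such that
\[
\chi_v(h)\le L^{\epsilon}s_v^{1-\epsilon}\,\pi_v(h)\qquad\text{for all }v .
\]
\end{lemma}

\begin{proof}
Put $\rho_v=L^\epsilon s_v^{1-\epsilon}$ and suppose that there is no such $h$. Then $\max_v(\chi_v(h)-\rho_v\pi_v(h))>0$ for every probability distribution $h$ on the positive paths of $g$. By the minimax theorem there are prices $y_v\ge0$ such that every such path $P$, with ends $u$ and $w$, satisfies
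\[
\sum_{v\in C(P)}y_v\ >\ \rho_uy_u+\rho_wy_w .
\]
Let $q=1/(1-\epsilon)>1$, so that $\rho_v^q=L^{q-1}s_v$. By H\"older's inequality and the superadditivity of $x\mapsto x^q$,
\[
L^{q-1}\sum_{v\in C(P)}y_v^q\ \ge\ \Big(\sum_{v\in C(P)}y_v\Big)^q\ >\ (\rho_uy_u)^q+(\rho_wy_w)^q\ =\ L^{q-1}\big(s_uy_u^q+s_wy_w^q\big).
\]
Multiplying by $g_P/L^{q-1}$ and summing over $P$ gives
\[
\sum_vy_v^q\,\chi_v(g)\ >\ \sum_vy_v^q\,s_v\pi_v(g),
\]
which contradicts the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $L\ge3$, and let $\psi,\epsilon,\beta$ be as in \eqref{eq:rule}. Note that $0<\epsilon<1$ and $L^\epsilon=\epsilon\beta=e$. Call a flow $f$ \emph{acceptable} if it respects demands and
\begin{equation}\label{eq:charge}
\chi_v(f)\le c_v\,\psi\big(\beta\pi_v(f)/c_v\big)\qquad\text{for all }v .
\end{equation}
An acceptable flow $f$ is \emph{maximal on} a set of paths $\cP$ if there is no flow $h\ne0$ supported on $\cP$ such that $f+h$ is acceptable.

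\begin{lemma}\label{lem:maximal}
Let $f$ be acceptable and maximal on $\cP$. Let $g$ be a feasible flow whose positive paths lie in $\cP$ and are charged to at most $L$ nodes each. Let $K$ be a nonempty set that contains every node with $\chi_v(g)>0$. Then $\pi_v(g)\le(1+\beta)\pi_v(f)$ for some $v\in K$.
\end{lemma}

\begin{proof}
Suppose not. Obtain $g'$ from $g$ by deleting the commodities that $f$ routes fully. Since $g$ respects demands, each player $v$ loses at most $\pi_v(f)$. Hence
\begin{equation}\label{eq:gain}
c_v\ \ge\ \pi_v(g')\ >\ \beta\pi_v(f)\qquad\text{for all }v\in K .
\end{equation}
In particular $g'\neq0$. For $v\in K$ put $p_v=\beta\pi_v(f)/c_v$ and $s_v=c_v/\pi_v(g')$. By \eqref{eq:gain} we have $p_v<1$ and $s_v<1/p_v$, where $1/0=\infty$. For $v\notin K$ put $s_v=0$. Then $\chi_v(g')\le s_v\pi_v(g')$ for all $v$. Lemma~\ref{lem:reweight} gives a flow $h\ne0$ on the positive paths of $g'$ with
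\[
\chi_v(h)\le e\,s_v^{1-\epsilon}\,\pi_v(h)\qquad\text{for all }v .
\]

We claim that $f+\delta h$ is acceptable for small $\delta>0$. It respects demands, because $h$ uses no commodity that $f$ routes fully. If $\chi_v(h)=0$, then \eqref{eq:charge} continues to hold at $v$ because $\psi$ is nondecreasing. Otherwise $v\in K$ and $\pi_v(h)>0$. The right derivative of $x\mapsto c_v\psi(\beta x/c_v)$ at $x=\pi_v(f)$ is
\[
\epsilon\beta\,(1/p_v)^{1-\epsilon}\ >\ e\,s_v^{1-\epsilon}.
\]
So at $\delta=0$ the right side of \eqref{eq:charge} grows strictly faster than the left side. This proves the claim, which contradicts maximality.
\end{proof}

We now analyze \textsc{reciprocate}. When $L$ increases, $\beta$ increases and $\epsilon$ decreases, so the right side of \eqref{eq:rule} does not decrease. Thus $f^{t-1}$ is itself a candidate at step $t$. The candidates form a compact set, so $f^t$ exists. It is feasible because $\psi\le1$, and it is maximal on the paths of $G[V_t]$. Given a nonempty $S\subseteq V_t$ and a flow $g\in\cF^S$ on induced paths, apply Lemma~\ref{lem:maximal} with $K=S$. This shows that $f^t$ is $(1+e\ln L_t)$-stable for $V_t$, which is the first part of Theorem~\ref{thm:main}.

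The proof uses only maximality. It does not matter which acceptable additions the players make, or in what order, provided that they continue until none is left.

\subsection{A Polynomial-Time Variant}

At step $t$, let $c_{\min}$ and $c_{\max}$ be the extreme capacities in $V_t$, and put
\[
k=\lceil\log_2L_t\rceil,\qquad \epsilon=\log_2(1+1/k),\qquad \beta=3k,\qquad J=\big\lceil\log_2(12\,t\,c_{\max}/c_{\min})\big\rceil .
\]
Replace $\psi$ by the piecewise linear function that agrees with $p^\epsilon$ at $0$ and at $2^{-j}$ for $0\le j\le J$, and equals $1$ for $p\ge1$. This function is concave and nondecreasing. Its values $\psi(2^{-j})=(k/(k+1))^j$ are rational. Both $k$ and $J$ are nondecreasing in $t$, and increasing either one can only increase $\psi$. So $f^{t-1}$ is again a candidate at step $t$.

\paragraph{Stability.}
The slope of $\psi$ is $2^{j(1-\epsilon)}/k$ on $[2^{-j},2^{-j+1})$ for $1\le j\le J$, and it is $2^{J(1-\epsilon)}$ on $[0,2^{-J})$. When $p_v<1$, the right derivative in the proof of Lemma~\ref{lem:maximal} is therefore at least
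\[
3M_v^{1-\epsilon},\qquad\text{where }M_v=\min\{1/p_v,\,2^J\}.
\]
Follow that proof, with $K=S$, as far as \eqref{eq:gain}. For each $v\in S$ choose a positive path of $g'$ that ends at $v$, and send $c_{\min}/t$ along it. Let $g''$ be the sum of these flows, and put $\hat g=(11g'+g'')/12$. Then $\hat g$ obeys the capacities and has the same positive paths as $g'$. For $v\in S$, the ratio $s_v=c_v/\pi_v(\hat g)$ satisfies
\[
s_v\le\frac{12}{11p_v}\qquad\text{and}\qquad s_v\le\frac{12\,t\,c_{\max}}{c_{\min}}\le2^J .
\]
Since $L_t^\epsilon\le(1+1/k)^k\le e$, we obtain
\[
L_t^\epsilon s_v^{1-\epsilon}\ \le\ \tfrac{12e}{11}M_v^{1-\epsilon}\ <\ 3M_v^{1-\epsilon}.
\]
Applying Lemma~\ref{lem:reweight} to $\hat g$, with $s_v=0$ outside $S$, contradicts maximality as before. Hence $f^t$ is $(1+3k)$-stable for $V_t$.

\paragraph{Running time.}
The new rule consists of $J+2$ linear inequalities per node. So $f^t-f^{t-1}$ can be found from a linear program of polynomial size, with one variable for each commodity and each direction of each edge. We decompose a basic optimal solution into paths and discard cycles, which only lowers loads. The coefficients have polynomial bit length, and earlier flows enter only through the right-hand side. By Cramer's rule, each step multiplies the common denominator of the flow values by an integer of polynomial bit length. The bit length thus stays polynomial over all $n$ steps. This completes the proof of Theorem~\ref{thm:main}.

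\section{Exact Stability and Spiders}\label{sec:spider}

Let $T$ be a spider and let $r$ be its branch node, or any node if $T$ is a path. The \emph{legs} are the components of $T-r$. Consider a connected order that starts at $r$. When a player $j$ arrives, scan the other nodes $i$ of the path from $j$ to $r$, nearest first. For each of them, route as much of the commodity $ij$ as the residual capacities allow. This is the algorithm of \cite{YK,BS}. We include a direct version of the anchor argument of \cite{BS}, since we need the conclusion at every step.

\begin{lemma}[\cite{YK,BS}]\label{lem:spider}
This schedule is $1$-stable.
\end{lemma}

\begin{proof}
Let $S\subseteq V_t$ be connected and let $g\in\cF^S$. Payoffs only grow, so it suffices to find a nonempty $W\subseteq S$ and a flow $f$ among $f^1,\dots,f^t$ with $\sum_{w\in W}\pi_w(g)\le\sum_{w\in W}\pi_w(f)$.

Suppose first that some leg meeting $S$ has the following property. If $j$ is its outermost node in $S$, and $f$ is the flow just after $j$ is processed, then some node of $S$ on this leg is tight under $f$. Let $v$ be the outermost such node, and write $[v,j]$ for the path from $v$ to $j$. Let $R\subseteq(v,j]$ be the set of outer ends of the positive paths of $f$ that transit $v$. Put
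\[
W=R\cup\{v\},\qquad D=\sum_{w\in R}\ \sum_{u\in[v,j]}d_{uw}.
\]
Every commodity inside $(v,j]$ is fully routed, since no node there is tight. So is every commodity $vw$ with $w\in R$, since it was scanned before a longer path from $w$ that received flow. As $v$ is tight, $\sum_{w\in W}\pi_w(f)=c_v+D$. Under $g$, the players in $R$ earn at most $D$ from partners in $[v,j]$. Each of their other paths transits $v$ and has only one end in $W$. These paths and the paths ending at $v$ carry at most $c_v$ in total. Hence $\sum_{w\in W}\pi_w(g)\le c_v+D$.

Now suppose that no leg has this property. If $r\notin S$, then $S$ lies in one leg and all its commodities are fully routed, so we take $W=S$. If $r\in S$, we take $W=\{r\}$ and $f=f^t$. When $r$ is tight it earns $c_r$, because no flow transits it. Otherwise every commodity $ru$ with $u\in S$ is fully routed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spider}]
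Lemma~\ref{lem:spider} gives the first statement. For the second, let $u\ne v$ be branch nodes and let $P$ be the path between them. Choose neighbours $a,a'$ of $u$ and $z,z'$ of $v$, all distinct and outside $P$. The path from $r$ to $P$ contains at most one of these four nodes, so we may assume that it avoids $a'$ and $z'$. There is then a connected order from $r$ in which all of $S=V(P)\cup\{a,z\}$ arrives before $a'$ and $z'$.

Let the commodities be $uz$, $ua'$, $vz'$, and $aw$ for every $w\in V(P)\setminus\{u\}$. All capacities and demands are $1$. Consider an $\alpha$-stable schedule at the time when the last member of $S$ has arrived. The total flow value is then $\pi_a+\pi_z$. If this is less than $1/\alpha$, then $S$ can deviate by multiplying the flow by $\alpha$ and adding a small amount on each of its commodities. So $\pi_a+\pi_z\ge1/\alpha$ at this time, and hence also at the end.

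In the final flow we have $\pi_u\ge1/\alpha$. Otherwise $\pi_{a'}\le\pi_u<1/\alpha$, and $\{u,a'\}$ would break away. Likewise $\pi_v\ge1/\alpha$. All flow to $a$ transits $u$, and all flow to $z$ transits $v$. Therefore
\[
2\ \ge\ \lambda_u+\lambda_v\ \ge\ \pi_u+\pi_v+\pi_a+\pi_z\ \ge\ 3/\alpha .\qedhere
\]
\end{proof}

\section{Branching and the Proof of Theorem~\ref{thm:branch}}\label{sec:branch}

\subsection{Charging Only the Bottlenecks}

Fix $G$ and a connected order from $r$, and write $b=b(G)$. The plan is to charge a path only once for each stretch of degree-two nodes that it meets. Coalitions inside one stretch are handled separately by Lemma~\ref{lem:spider}.

A node is \emph{closing} if it has degree two and arrives after both of its neighbours. Let $B$ consist of $r$, the branch nodes and the closing nodes. An algorithm that knows $G$ can recognize the members of $B$ when they arrive. Each node outside $B$ has exactly one earlier neighbour and at most one later neighbour. So each component of $G-B$ is a path whose nodes arrive in order from one end. We call these components, and the singletons $\{v\}$ with $v\in B$, the \emph{threads}. The \emph{pieces} of a path are its maximal subpaths that lie in one thread.

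\begin{lemma}\label{lem:pieces}
An induced path $P$ has at most $4b+7$ pieces.
\end{lemma}

\begin{proof}
At most $b+1$ nodes of $P$ are branch nodes or equal to $r$. Consider the subpath between two closing nodes of $P$, and let $w$ be its earliest node. A closing node arrives after its neighbours, so $w$ is internal to the subpath. Both neighbours of $w$ on $P$ arrive after it, so either $w=r$ or $w$ has a third neighbour. Hence $P$ has at most $b+2$ closing nodes. Thus it has at most $2b+3$ nodes in $B$, and at most $2(2b+3)+1$ pieces.
\end{proof}

The \emph{class} of a node $v$ is $\kappa(v)=\lfloor\log_2c_v\rfloor$. We call $v$ a \emph{key} at time $t$ if $G[V_t]$ contains a path from $v$ to $B$ whose internal nodes lie outside $B$ and have class greater than $\kappa(v)$. Such a path is a \emph{witness} for $v$. The nodes of $B\cap V_t$ and their neighbours in $V_t$ are keys, and a key remains a key forever.

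A key is either the first or the last node of its class along its thread. So \emph{a thread has at most two keys of each class}.

Let $\cP_t$ be the set of induced commodity paths in $G[V_t]$ with at least one end at a key. These sets increase with $t$.

\begin{lemma}\label{lem:keys}
Every piece $R$ of a path $P\in\cP_t$ contains a key whose class is the smallest class on $R$.
\end{lemma}

\begin{proof}
This is clear if $R$ is a node of $B$, so suppose that it is not. Either $R=P$, or an end of $R$ is adjacent along $P$ to a node of $B$. In both cases $R$ contains a key $v$. Draw the thread so that the witness of $v$ runs to the left. Then all nodes of the thread to the left of $v$ have class greater than $\kappa(v)$.

Let $w$ be the leftmost node of smallest class on $R$. It equals $v$ or lies to the right of $v$. The path from $w$ to $v$, followed by the witness of $v$, is a witness for $w$.
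\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:branch}]
When a path $P$ first enters $\cP_t$, form $C(P)$ by choosing from each piece one key as in Lemma~\ref{lem:keys}. This choice is never changed. Put $L=4b+7$, so that $|C(P)|\le L$ by Lemma~\ref{lem:pieces}. Starting from $f^0=0$, let $f^t\ge f^{t-1}$ be an acceptable flow on $\cP_t$ of maximum total value. It is maximal on $\cP_t$.

The flow $f^t$ may exceed the capacities, but only by a constant factor. Each of its paths through a node $u$ is charged to a key of class at most $\kappa(u)$ in the thread of $u$. By \eqref{eq:charge}, a key of class $j$ has charge less than $2^{j+1}$. Hence
\[
\lambda_u(f^t)\ \le\ 2\sum_{j\le\kappa(u)}2^{j+1}\ =\ 8\cdot2^{\kappa(u)}\ \le\ 8c_u .
\]

Separately, run the algorithm of Lemma~\ref{lem:spider} on each component of $G-B$, with the full capacities and demands. The components are disjoint, so the sum $\tilde f^t$ of these flows is feasible. Put
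\[
A=1+e\ln L,\qquad \alpha=8A+1,\qquad F^t=\frac{Af^t+\tilde f^t}{\alpha}.
\]
The flows $F^t$ are feasible and nondecreasing, and they are computed online. Moreover $\alpha\pi_v(F^t)=A\pi_v(f^t)+\pi_v(\tilde f^t)$.

Let $S\subseteq V_t$ be connected, and let $g\in\cF^S$ use only induced paths. If $S$ contains no key, then it lies in a component of $G-B$. By Lemma~\ref{lem:spider}, some $v\in S$ has $\pi_v(g)\le\pi_v(\tilde f^t)$.

Otherwise let $K$ be the set of keys in $S$. Restricting $g$ to $\cP_t$ does not change the payoff of any node in $K$, and the restricted flow is charged only to nodes of $K$. By Lemma~\ref{lem:maximal}, some $v\in K$ has $\pi_v(g)\le A\pi_v(f^t)$.

In both cases $\pi_v(g)\le\alpha\pi_v(F^t)$. So the schedule $(F^t)$ is $\alpha$-stable, with $\alpha=9+8e\ln(4b+7)$.
\end{proof}

\subsection{A Lower Bound for Every Tree}\label{sec:lower}

We prove a stronger statement, in which flow may be rerouted and payoffs may fall by a bounded factor $\gamma$. Every schedule satisfies its hypothesis with $\gamma=1$.

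\begin{lemma}\label{lem:lower}
Let $T$ be a tree, let $r$ be a node, and suppose that $k=\lfloor\log_2(b(T)+4)\rfloor-2$ is positive. There is an instance on $T$ with unit capacities and unit demands, and a connected order from $r$, with the following property. If each $f^t\in\cF^{V_t}$ is $\alpha$-stable for $V_t$, and $\pi_v(f^n)\ge\pi_v(f^t)/\gamma$ for all $v$ and $t$, then $\alpha\gamma>k/4$.
\end{lemma}

\begin{proof}
Root $T$ at $r$. Every path is the union of two downward paths, so some downward path $Q$ from $r$ contains at least $b(T)/2\ge2^{k+1}-2$ branch nodes. \emph{Mark} exactly $2^{k+1}-2$ of them. Each marked node has a child outside $Q$. Choose one and call it the \emph{tooth} of that node.

\emph{Blocks.} A block of level $j$ will be a subpath of $Q$ that has marked ends and contains $2^{j+1}-2$ marked nodes. The single block of level $k$ spans all the marked nodes. Given a block of level $j\ge2$, set aside its two ends and split its other marked nodes into a first half and a second half. These halves span two blocks of level $j-1$. We obtain $2^{k-j}$ disjoint blocks of level $j$, for $1\le j\le k$. Each marked node is an end of exactly one block, and we assign its tooth to that block and that level. See Figure~\ref{fig:comb}.

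\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,x=1.5cm]
\draw (1,0)--(6,0);
\foreach \i/\lev in {1/2,2/1,3/1,4/1,5/1,6/2}{
  \draw (\i,0)--(\i,1);
  \node[circle,fill,inner sep=2.5pt] at (\i,0) {};
  \node[circle,draw,fill=white,inner sep=2pt] at (\i,1) {$\lev$};
}
\draw[|-|] (2,-0.45)--(3,-0.45);
\draw[|-|] (4,-0.45)--(5,-0.45);
\draw[|-|] (1,-0.9)--(6,-0.9);
\end{tikzpicture}
\caption{The blocks for $k=2$. Marked nodes are black, and each tooth shows its level. Teeth of higher level arrive first.}
\label{fig:comb}
\end{figure}

\emph{Commodities and order.} Cut each block $I$ of level $j$ into two subpaths with $2^j-1$ marked nodes each. Give every node of either subpath, marked or not, a commodity to the tooth of $I$ attached to the other subpath. The path of this commodity contains at least $2^j-1$ marked nodes.

The nodes of $Q$ arrive first, from the top down. Then come the teeth of level $k$, the teeth of level $k-1$, and so on. The rest of $T$ arrives last.

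\emph{What stability forces.} Let $\pi$ be the payoff vector at the time when the last tooth of level $j$ has arrived. We claim that each block $I$ of level $j$ satisfies
\begin{equation}\label{eq:block}
\sum_{v\in I}\pi_v\ \ge\ 1/\alpha .
\end{equation}
If not, route $\alpha\pi_v+\delta$ on the level-$j$ commodity of each $v\in I$. For small $\delta>0$ the total value is less than $1$, so this flow is feasible for the coalition formed by $I$ and its two teeth. Each $v\in I$ earns more than $\alpha\pi_v$. The current payoff of a tooth is at most the sum of the current payoffs of its partners, all of which lie in $I$. So each tooth also earns more than $\alpha$ times its current payoff. This is a deviation, which proves \eqref{eq:block}.

\emph{Counting capacity.} Every commodity has one end on $Q$ and one end at a tooth. Sum \eqref{eq:block} over the blocks of level $j$. It follows that, at that time, the teeth of levels $j,\dots,k$ earn at least $2^{k-j}/\alpha$ in total. Let $X_i$ be the total payoff of the teeth of level $i$ under $f^n$. Then
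\[
\sum_{i\ge j}X_i\ \ge\ \frac{2^{k-j}}{\alpha\gamma}\qquad\text{for }1\le j\le k .
\]
Adding the capacity constraints of $f^n$ at the marked nodes gives
\[
2^{k+1}-2\ \ge\ \sum_{i=1}^k(2^i-1)X_i\ =\ \sum_{j=1}^k2^{j-1}\sum_{i\ge j}X_i\ \ge\ \frac{k\,2^{k-1}}{\alpha\gamma}.
\]
Hence $\alpha\gamma>k/4$.
\end{proof}

The lower bound in Theorem~\ref{thm:branch} is trivial when $k=0$, and otherwise it is the case $\gamma=1$. Together with the upper bound and the inequality $\alpha(T,r)\ge1$, this completes the proof of Theorem~\ref{thm:branch}.

The case $\alpha=1$ of Lemma~\ref{lem:lower} is also informative. On this instance, recomputing an exact core flow after each arrival must cut some player's payoff by a factor of more than $k/4$, whichever core flows are chosen.

\section{Conclusion}

A growing network can keep all of its routes and remain within a logarithmic factor of the core, by a rule that each player checks from its own load, payoff and capacity. On trees the necessary factor is determined, up to a constant, by the number of branch nodes on a path.

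We leave three questions open. The first is the leading constant: the worst case for $n$ players lies between $\frac14\log_2n-O(1)$ and $1+e\ln n$. The second is to find a parameter that determines $\alpha(G,r)$ for graphs with cycles, where we have proved only the upper bound in terms of $b(G)$. The third concerns the order of arrival, which our lower bounds choose adversarially. If the designer may choose it, as in \cite{AL}, is a constant factor always possible?

\begin{thebibliography}{OLBT25}

\bibitem[AAP93]{AAP}
B.~Awerbuch, Y.~Azar and S.~Plotkin.
Throughput-competitive on-line routing.
In \emph{Proc.\ 34th FOCS}, 1993.

\bibitem[AGS25]{AGS}
H.~Aziz, Y.~Guo and Z.~Sun.
Participation incentives in online cooperative games.
arXiv:2502.19791, 2025.

\bibitem[AL19]{AL}
T.~Abe and S.~Liu.
Monotonic core allocation paths for assignment games.
\emph{Social Choice and Welfare}, 53, 2019.

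\bibitem[BS20]{BS}
C.~Beeson and B.~Shepherd.
The empirical core of the multicommodity flow game without side payments.
arXiv:2001.09911, 2020.

\bibitem[Kee26]{KC}
Keeping the core: dynamic fair and stable cost sharing for freight forwarding.
arXiv:2612.21596, 2026.

\bibitem[Kin61]{Kin}
J.~F.~C. Kingman.
A convexity property of positive matrices.
\emph{Quarterly Journal of Mathematics}, 12, 1961.

\bibitem[Mou90]{Mou}
H.~Moulin.
Cores and large cores when population varies.
\emph{International Journal of Game Theory}, 19, 1990.

\bibitem[MS05]{MS}
E.~Markakis and A.~Saberi.
On the core of the multicommodity flow game.
\emph{Decision Support Systems}, 39, 2005.

\bibitem[OLBT25]{OLBT}
C.~Onyeze, D.~X. Lin, S.~Banerjee and \'E.~Tardos.
Dynamic allocation of public goods with approximate core equilibria.
arXiv:2511.04817, 2025.

\bibitem[Pap01]{Pap}
C.~H. Papadimitriou.
Algorithms, games, and the Internet.
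In \emph{Proc.\ 33rd STOC}, 2001.

\bibitem[Sca67]{Sca}
H.~E. Scarf.
The core of an $N$ person game.
\emph{Econometrica}, 35, 1967.

\bibitem[Spr90]{Spr}
Y.~Sprumont.
Population monotonic allocation schemes for cooperative games with transferable utility.
\emph{Games and Economic Behavior}, 2, 1990.

\bibitem[YK06]{YK}
T.~Yamada and K.~Karasawa.
On finding a solution in the core of a multicommodity flow game on a spider.
In \emph{Proc.\ IEEE Asia Pacific Conference on Circuits and Systems}, 2006.

\end{thebibliography}

\end{document}
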